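# An elementary proof that the stratified Wasserstein distance is injective on closed plane curves with distinct ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Sutherland and Dao Duc state that, under hypotheses on a ranking functional, their stratified Wasserstein distance vanishes only between isometric shapes. I give a short, self-contained proof for simple closed $C^1$ plane curves, with Euclidean distance and arclength measure, whose points receive distinct ranks. The proof uses second moments in place of curvature.

Ties are allowed for real-analytic curves, provided the rank has no atoms and determines the local distance distribution. A version for $C^2$ curves with continuous ranks follows using a theorem of Agranovsky and Quinto. An example in $\mathbb R^3$ shows that a continuous, injective ranking does not suffice for arbitrary shapes. Surfaces are not treated, and I could not compare my hypotheses with those in the original supplement.

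## Author summary

The distances from a point to the rest of a Euclidean shape reveal how far the point is from the barycenter. If this radius is known along a plane curve as a function of arclength, Pythagoras' theorem gives the angular speed up to sign. For a convex curve, this already determines the shape. Two further observations handle general closed curves.

## Introduction

The stratified Wasserstein distance [1] ranks the points of a shape by a statistic of their local distance distributions and compares shapes rank by rank. Its main guarantee is injectivity up to isometry (Theorem 2 in S1 Text of [1]).

Any such guarantee requires local distance distributions to determine the shape. This fails for general metric measure spaces [2] and for point clouds in $\mathbb R^3$ [3], although joint distributions of distances to two points do suffice [4]. The positive results cited in [1] are those of Mémoli and Needham [5], the closest earlier work. Their Proposition 5.3 treats twice differentiable plane curves matched by a twice differentiable measure-preserving map. Their approach expands the mass of small balls in a Taylor series. For a curve this gives the squared curvature, from which the signed curvature and then the curve must be recovered.

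The proof below needs no curvature, no higher-order expansion and no reconstruction theorem for curves. It borrows two ideas, both proved here. One is the classical parallel-axis identity. The other is the observation of Lin and Pinkus, used in [6], that centers of vanishing circular means lie in the zero set of a harmonic polynomial.

**Scope.** Hypotheses (H1) and (H2) of [1] appear only in its supplement, which was not available to me. I therefore state my own hypotheses and cannot certify that they give the original theorem at full strength. Read as a claim about arbitrary shapes with a continuous, injective ranking, the statement in the main text of [1] is false (Example C).

## Results

### Overview of the setting

A *shape* $\mathcal S$ is a compact metric space with a Borel probability measure $\mu_{\mathcal S}$ of full support. Its *local distribution* at $x$ is $\nu_x=d(x,\cdot)_\#\mu_{\mathcal S}$, which is weakly continuous in $x$. Let $\Lambda_{\mathcal S}$ be the law of $\nu_X$ for $X\sim\mu_{\mathcal S}$. By continuity and compactness, its support is $M_{\mathcal S}=\{\nu_x:x\in\mathcal S\}$.

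Fix a real Borel functional $r$ of distributions. The *rank* of $x$ is $r(\nu_x)$. Put $U(x)=F(r(\nu_x))$, where $F$ is the distribution function of the rank. The first hypothesis is:

**(R1)** The law of the rank has no atoms.

Then $U$ is uniform on $[0,1]$, and we can disintegrate $\mu_{\mathcal S}=\int_0^1\mu^u_{\mathcal S}\,du$ along $U$, as in [1]. Writing $Q(\nu,\cdot)$ for the quantile function of $\nu$, define, for $p\ge1$,

$$\Phi_{\mathcal S}(u,q)=\int Q(\nu_x,q)\,d\mu^u_{\mathcal S}(x),\qquad D_p(\mathcal S,\mathcal T)=\|\Phi_{\mathcal S}-\Phi_{\mathcal T}\|_{L^p([0,1]^2)}.$$

The second hypothesis says that this averaging loses nothing:

**(R2)** For almost every $u$, the distribution $\nu_x$ takes a single value $\nu^u_{\mathcal S}$ for $\mu^u_{\mathcal S}$-almost every $x$.

Both hold if $\mu_{\mathcal S}$ has no atoms and distinct points have distinct ranks. Indeed, all but countably many level sets of $U$ then contain at most one point.

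**Lemma 1.** *For shapes satisfying (R1) and (R2), $D_p(\mathcal S,\mathcal T)=0$ if and only if $\Lambda_{\mathcal S}=\Lambda_{\mathcal T}$.*

Under (R1) and (R2), then, $D_p$ is injective on exactly those classes of shapes on which $\Lambda$ is.

### Distinct ranks determine a contour

A *contour* is a simple closed regular $C^1$ plane curve with Euclidean distance and normalized arclength measure. Congruences include reflections.

**Theorem A.** *Let $\mathcal S,\mathcal T$ be contours satisfying (R1) and (R2), with $x\mapsto\nu_x$ injective on each. Then $D_p(\mathcal S,\mathcal T)=0$ if and only if they are congruent. In particular, this holds whenever distinct points of each contour have distinct ranks.*

### Ties are allowed on smoother contours

A continuous ranking of a closed curve always has ties. The next result covers, for example, noncircular ellipses ranked by the second moment.

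**Theorem B.** *Let $\mathcal S,\mathcal T$ be contours satisfying (R1) and (R2). Suppose that either*

1. *both are real-analytic, or*
2. *both are $C^2$, and $r$ is continuous and injective on $M_{\mathcal S}$.*

*Then $D_p(\mathcal S,\mathcal T)=0$ if and only if they are congruent.*

### A regular ranking is not enough in three dimensions

**Example C.** *There are non-isometric shapes $\mathcal S,\mathcal T\subset\mathbb R^3$, each consisting of five disjoint segments with Euclidean distance and uniform measure, such that the mean-distance rank is continuous and injective on each and $D_p(\mathcal S,\mathcal T)=0$.*

Lemma 1 and Theorem A are proved in Methods. The other two results are proved in the Supporting information and are not needed for Theorem A.

## Discussion

The simplification in Theorem A comes from reading a coordinate of each point, its radius, directly from the local distribution. Curvature is two integrations away from position and needs a second derivative to exist. For convex contours the argument ends after Step 2 below. Steps 3 and 4 handle all other $C^1$ contours, including those with straight pieces or infinitely many inflections.

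Several limitations remain. Part 2 of Theorem B relies on a substantial theorem from [6], so I do not claim that it is elementary. Tied ranks outside the two cases of Theorem B are not covered. Injectivity for closed surfaces is neither proved nor refuted here.

## Methods

### Proof of Lemma 1

By (R2),

$$\Phi_{\mathcal S}(u,\cdot)=Q(\nu^u_{\mathcal S},\cdot)\ \text{ for almost every }u,\qquad \Lambda_{\mathcal S}=\int_0^1\delta_{\nu^u_{\mathcal S}}\,du.$$

If $D_p=0$, Fubini's theorem gives $\nu^u_{\mathcal S}=\nu^u_{\mathcal T}$ for almost every $u$, so $\Lambda_{\mathcal S}=\Lambda_{\mathcal T}$. Conversely, $\Lambda_{\mathcal S}$ and $r$ determine the joint law of $(U(X),\nu_X)$, and hence $\Phi_{\mathcal S}$. ∎

### Proof of Theorem A

Congruent contours have the same $\Lambda$, so $D_p=0$.

Conversely, suppose $D_p=0$. By Lemma 1, the two maps $x\mapsto\nu_x$ are homeomorphisms onto the same set and induce the same measure on it. Composing one with the inverse of the other gives a homeomorphism $\mathcal S\to\mathcal T$ preserving normalized arclength. Hence there are constant-speed parametrizations $\gamma,\eta:\mathbb R/\mathbb Z\to\mathbb C$ of $\mathcal S,\mathcal T$ with

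$$\nu^{\mathcal S}_{\gamma(s)}=\nu^{\mathcal T}_{\eta(s)}\quad\text{for all }s. \tag{M1}$$

Small balls meet a contour in arcs. To see this, take any $\delta\in(0,\frac12)$ so small that $\gamma'(s)\cdot\gamma'(t)>0$ for $|s-t|\le\delta$. In that range, $|\gamma(t)-\gamma(s)|$ strictly increases as $t$ moves away from $s$. Outside it (modulo 1), this distance exceeds some $\varepsilon>0$ by compactness. So a closed ball of radius $\rho\le\varepsilon$ about $\gamma(s)$ cuts out a parameter interval inside $[s-\delta,s+\delta]$, whose endpoints lie at distance exactly $\rho$. The same holds for $\eta$.

**Step 1: Speeds and radii agree.** On a contour of length $L$, we have $\nu_x([0,\rho])\sim2\rho/L$ as $\rho\to0$. So $\gamma$ and $\eta$ have the same speed $L$.

Translate both barycenters to $0$ and put $m_{\mathcal S}=\int|y|^2d\mu_{\mathcal S}(y)$. Then

$$\int\rho^2\,d\nu_x(\rho)=\int|x-y|^2\,d\mu_{\mathcal S}(y)=|x|^2+m_{\mathcal S}. \tag{M2}$$

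The average over $x$ is $2m_{\mathcal S}$ and depends only on $\Lambda_{\mathcal S}$. Hence $m_{\mathcal S}=m_{\mathcal T}$, and $|\gamma(s)|=|\eta(s)|$ for all $s$.

**Step 2: The contours share an arc that is not straight.** Let $s_0$ maximize $|\gamma|$. Near $s_0$, write $\gamma=\rho e^{i\theta}$ and $\eta=\rho e^{i\psi}$. Then

$$\rho^2\theta'^2=L^2-\rho'^2=\rho^2\psi'^2.$$

This quantity is positive near $s_0$, because $\rho'(s_0)=0$. So $\psi'=\pm\theta'$ there, with a constant sign. After rotating or reflecting $\mathcal T$, we have $\gamma=\eta$ near $s_0$. This arc is not straight, since $|x|$ has no interior maximum on a segment.

If $\gamma=\eta$ everywhere, we are done. (This is automatic for convex contours, where $\rho$ and $\theta'$ never vanish.) Otherwise, let $[a,b]$ be the maximal interval around $s_0$ on which $\gamma=\eta$.

**Step 3: The shared arc ends in a segment.** Take $\delta\le(b-a)/2$ and $\varepsilon$ valid for both contours. Choose $h>0$ with $2h\le\min(\delta,\varepsilon/L)$. By maximality, some $t\in(b,b+h)$ has $\gamma(t)\ne\eta(t)$.

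For $s\in[b-h,b]$, consider the ball of radius $|\gamma(t)-\gamma(s)|\le\varepsilon$ about $\gamma(s)=\eta(s)$. It cuts out one parameter interval for each contour. These intervals have equal lengths by (M1). They have equal left endpoints because $\gamma=\eta$ on $[s-\delta,s]$. So both have right endpoint $t$, which gives

$$|\eta(t)-\gamma(s)|=|\gamma(t)-\gamma(s)|.$$

Thus $\gamma([b-h,b])$ lies on the perpendicular bisector $\ell$ of $\gamma(t)$ and $\eta(t)$.

**Step 4: The measures coincide.** By (M1), the polynomials

$$P_k(x)=\int|x-y|^{2k}\,d(\mu_{\mathcal S}-\mu_{\mathcal T})(y)$$

vanish on $\gamma([a,b])$. They satisfy $P_0=0$ and $\Delta P_k=4k^2P_{k-1}$. Suppose they are not all zero. Then the first nonzero one, $H$, is harmonic. It vanishes on a segment of $\ell$, hence on all of $\ell$.

Let $c\in[a,b]$ be least with $\gamma([c,b])\subset\ell$. Steps 2 and 3 give $a<c<b$. So $\gamma'(c)$ is parallel to $\ell$, and there are $s_n\uparrow c$ in $[a,b]$ with $\gamma(s_n)\notin\ell$.

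Use polar coordinates centered at $\gamma(c)$, with axis in the direction $-\gamma'(c)$. The points $\gamma(s_n)$ have coordinates $\rho_n\to0$ and $0\ne\theta_n\to0$. As a harmonic polynomial vanishing on the axis, $H$ is a finite sum $\sum_{m\ge j}\beta_m\rho^m\sin m\theta$ with $j\ge1$ and $\beta_j\neq0$. Therefore

$$0=\frac{H(\gamma(s_n))}{\rho_n^{\,j}\sin\theta_n}\longrightarrow j\beta_j\ne0,$$

a contradiction.

So every $P_k$ is zero. Summing $(-1)^kP_k/k!$ gives $e^{-|\cdot|^2}*(\mu_{\mathcal S}-\mu_{\mathcal T})=0$. The Fourier transform of a Gaussian has no zeros, so $\mu_{\mathcal S}=\mu_{\mathcal T}$ and $\mathcal S=\mathcal T$. ∎

## Supporting information

### S1 Text. Proof of Theorem B

Congruence implies $D_p=0$ as before. Suppose $D_p=0$, so that $\Lambda_{\mathcal S}=\Lambda_{\mathcal T}$ and $M_{\mathcal S}=M_{\mathcal T}$. Center both contours and let $\gamma,\eta$ be unit-speed parametrizations.

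By (M2), $\nu_x$ determines $|x|$. As in [5], it also determines the absolute curvature $|\kappa|$. Indeed,

$$|\gamma(s+t)-\gamma(s)|^2=\int_0^t\!\!\int_0^t\gamma'(s+t_1)\cdot\gamma'(s+t_2)\,dt_1dt_2=t^2-\frac{\kappa^2t^4}{12}+o(t^4),$$

and inverting gives $L\,\nu_x([0,\rho])=2\rho+\kappa^2\rho^3/12+o(\rho^3)$.

Put $v=|\gamma|^2/2$ and $w=\det(\gamma,\gamma')$, and let $\theta$ be the polar angle. Define the same quantities for $\eta$. Direct computation gives the classical pedal relations

$$w'=\kappa v',\qquad v'^2=2v-w^2,\qquad \theta'=\frac{w}{2v},\qquad v''=1-\kappa w. \tag{S1}$$

The middle two relations determine $|d\theta/dv|$ from $v$ and $w$. This gives the following fact.

(∗) *If $v'\neq0$ and $w>0$ on two arcs, and $w$ is the same function of $v$ on both, then an orthogonal map matches their points of equal $v$.*

Let $R$ be the common maximal radius. By (R1), $\mathcal S$ is not a circle. So we can arrange that $|\gamma(0)|=R$ and that $v'(s_n)\ne0$ along some sequence $s_n\to0$.

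Choose $t_n$ with $\nu^{\mathcal T}_{\eta(t_n)}=\nu^{\mathcal S}_{\gamma(s_n)}$. After passing to a subsequence and shifting the parameter, $t_n\to0$. Then $\gamma(0)$ and $\eta(0)$ have the same local distribution, so $|\eta(0)|=R$. Orient both contours so that $w(0)=R$. Since $v''(0)\le0$, both have $\kappa>0$ near $0$.

**Case 1.** Pass to a subsequence on which $s_n$ and $t_n$ each have constant sign, and work on those sides of $0$. On each contour, $R^2/2-v$ is a positive integer power of the absolute value of the parameter, times a positive analytic function. So for a suitable integer $N$, both curvatures are analytic functions of $\xi=(R^2/2-v)^{1/N}$ at $\xi=0$.

These functions agree along a sequence of positive numbers tending to $0$, so they are identical. Since $dw=\kappa\,dv$ and $w(0)=R$, fact (∗) applies on an open arc of each contour. Analytic contours that share an arc coincide, by the identity theorem for their unit-speed parametrizations.

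**Case 2.** The functional $r$ identifies $M_{\mathcal S}=M_{\mathcal T}$ with a compact interval $J$. Let $\lambda(s)\in J$ be the rank along either contour. Near $0$ we have $v=V(\lambda)$ and $\kappa=K(\lambda)$, with the same continuous functions $V,K$ for both contours. By (S1),

$$w(s)=R+\int_0^sK(\lambda(t))\,v'(t)\,dt.$$

This integral depends only on $\lambda(0)$ and $\lambda(s)$. To see this, first replace $K$ by the indicator of $(\tau,\infty)$, with $\tau\in J$. Summing over the components of $\{\lambda>\tau\}$ gives

$$V(\max(\lambda(s),\tau))-V(\max(\lambda(0),\tau)).$$

The claim follows because $K$ is a uniform limit of linear combinations of such indicators and constants.

Hence $w$ and $v'^2$ are the same functions of $\lambda$ on both contours near $0$. Fix a large $n$. Then $v'\ne0$ at both $s_n$ and $t_n$, so $v$ and $\lambda$ are strictly monotone near these parameters. By (∗), after an orthogonal map the contours share an arc $\Gamma$ of positive curvature along which their local distributions agree.

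Agranovsky and Quinto [6] proved the following: *if a nonzero, continuous, compactly supported function on $\mathbb R^2$ integrates to zero over every circle centered in a set $E$, then $E$ lies in the union of finitely many lines and a finite set.*

Let $\chi$ be a compactly supported radial mollifier. The function $\chi*(\mu_{\mathcal S}-\mu_{\mathcal T})$ integrates to zero over every circle centered on $\Gamma$, so it is zero. Letting $\chi$ tend to a point mass gives $\mu_{\mathcal S}=\mu_{\mathcal T}$. ∎

### S2 Text. Construction of Example C

The construction uses the distance-swapping idea of [3], arranged so that all ranks differ. Let

$$e=(1,0,0),\quad f=(1,1,0),\quad z=(1,0,2),\quad z'=(1,-2,0),$$

and put $\mathcal S_0=\{\pm e,\pm f,z\}$ and $\mathcal T_0=\{\pm e,\pm f,z'\}$. The points match as follows.

| Point of $\mathcal S_0$ | Point of $\mathcal T_0$ | Squared distances to the other points | Sum of distances (rounded) |
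|---|---|---|---|
| $e$ | $e$ | 1, 4, 4, 5 | 7.24 |
| $-e$ | $-e$ | 1, 4, 5, 8 | 8.06 |
| $f$ | $-f$ | 1, 5, 5, 8 | 8.30 |
| $-f$ | $f$ | 1, 5, 8, 9 | 9.06 |
| $z$ | $z'$ | 4, 5, 8, 9 | 10.06 |

Obtain $\mathcal S,\mathcal T$ by replacing each point $A$ with the segment $\{A+tA/|A|:0\le t\le\varepsilon\}$. The shapes are not isometric, because $\mathcal T$ is planar and $\mathcal S$ is not.

**The local distributions agree.** We have $|z|=|z'|$ and $e\cdot z=f\cdot z=e\cdot z'=-f\cdot z'=1$. So matched points $A$ have equal norms and equal multisets $\{(|B|,A\cdot B)\}$, where $B$ runs over the respective five-point set. These data determine the local distribution at $A+tA/|A|$. Hence $\Lambda_{\mathcal S}=\Lambda_{\mathcal T}$.

**The ranks are distinct.** It suffices to consider $\mathcal S$. Differentiate five times the mean distance along the segment at $A$. That segment itself contributes at least $-1$. As $\varepsilon\to0$, the contribution of the other segments tends uniformly to

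$$\sum_{B\ne A}\frac{|A|^2-A\cdot B}{|A|\,|A-B|}.$$

Every term is nonnegative, since $A\cdot B\le1\le|A|^2$. If $A\ne z$, then $B=-A$ contributes $1$ and some other term is positive. If $A=z$, all four terms exceed $1/2$. In both cases the sum exceeds $1$.

For small $\varepsilon$, the mean distance therefore increases strictly along each segment. By the table, its five ranges are disjoint. The rank is thus continuous and injective, (R1) and (R2) hold, and Lemma 1 gives $D_p(\mathcal S,\mathcal T)=0$. ∎

## References

1. Zhao W, Sutherland DJ, Dao Duc K. Fast and interpretable quantification of biological shape heterogeneity via stratified Wasserstein kernel. PLoS Comput Biol. 2026;22(5):e1014254.
2. Mémoli F. Gromov–Wasserstein distances and the metric approach to object matching. Found Comput Math. 2011;11(4):417–87.
3. Pozdnyakov SN, Willatt MJ, Bartók AP, Ortner C, Csányi G, Ceriotti M. Incompleteness of atomic structure representations. Phys Rev Lett. 2020;125:166001. arXiv:2001.11696.
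4. Hur Y, Khoo Y, Wang J. Distance profile distance hierarchy for Gromov–Wasserstein. arXiv:2612.37398; 2026.
5. Mémoli F, Needham T. Distance distributions and inverse problems for metric measure spaces. Stud Appl Math. 2022;149(4):943–1001. The statement and numbering quoted here follow the February 2020 version of arXiv:1810.09646, titled *Gromov-Monge quasi-metrics and distance distributions*.
6. Agranovsky ML, Quinto ET. Injectivity sets for the Radon transform over circles and complete systems of radial functions. J Funct Anal. 1996;139(2):383–414.
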